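# Cohesion, Uniqueness, and the Onset of Segregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on an ideological line choose intervals of tolerated types. Those who tolerate each other are allies, and all others are opponents. We study this game of Allmis (2024), without efforts, for a class of preferences that contains linear cohesion, Heider's and Davis's structural balance, and triadic closure. Suppose each step of ideological distance raises the marginal cost of tolerance by more than the value of a mutual ally. Then a pairwise equilibrium exists and every Nash equilibrium is ordered. Moreover, any two pairwise equilibria differ by a number of allies per agent that is bounded independently of the size of society. With evenly spaced ideologies and quadratic costs, the threshold is exact for linear cohesion. A large society is connected below it, approaches three equal camps as cohesion rises to it, and has widely different segregated equilibria above it.

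**Keywords:** Networks, Tolerance, Structural balance, Uniqueness, Segregation

**JEL Classification Numbers:** C62, C72, D74, D85

## 1 Introduction

Political opinions vary gradually, but political alliances often have sharp borders. Two factions with nearly the same program can end up in hostile camps, each beside partners with whom it agrees much less. Allmis (2024) traces this to *cohesion*: an ally is valuable in a dispute when she also opposes one's opponent. In his model, agents on a line choose which ideologies to tolerate, and cohesion competes with the cost of tolerating distant types.

This explanation leads to two questions. How much cohesion does it take to break a smooth distribution of ideologies into camps? And when do ideologies determine the alliances at all? The second question is difficult because links interact in both directions. A new link can give two agents a mutual ally, which draws them together. It can also cost them a common opponent, which pushes them apart. With such externalities, neither existence nor uniqueness of a stable network can be taken for granted.

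We answer both questions for the tolerance decisions in Allmis's model, taking cohesion to be linear and leaving out efforts and differences in strength. Our class of benefits is wider than cohesion. It also contains the balance motives of Heider (1946) and Davis (1967), a taste for closed triangles, and all their positive combinations.

Our main result needs one condition on costs. Moving two agents one position farther apart must raise the marginal cost of tolerance by more than the value of a mutual ally. Under this condition, a pairwise equilibrium exists and can be computed in polynomial time. In every Nash equilibrium, the allies of each agent form an interval, and these intervals are ordered by ideology. The pairwise equilibrium is also unique, up to a number of agents at each end of each interval that does not grow with the population. Costs may differ across agents, and everyone may be allied with a positive fraction of society.

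For evenly spaced ideologies and quadratic costs, the same condition marks the onset of segregation in the cohesion game. Below the threshold, ideological neighbors have almost the same allies. As cohesion rises to the threshold, every equilibrium of a large society approaches a left, a center and a right camp of equal size. Above it, there are segregated equilibria whose borders differ by a positive fraction of the population. Segregation thus begins where ideology stops determining the network.

The closest work is Allmis (2024), who builds on the notion of tolerance in Genicot (2022). For his model with efforts, he states that a unique and ordered bilateral equilibrium exists at all parameter values, and that it is segregated beyond a threshold that is not computed. We do not use these statements. In the game studied here, orderedness and uniqueness both require a bound on cohesion.

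General existence results for pairwise stable networks (Jackson and Wolinsky, 1996) use a potential (Jackson and Watts, 2001) or complementarity between links (Hellmann, 2013; Miyauchi, 2016). Hellmann also obtains uniqueness properties when links are substitutes. Our proofs use no potential, and they allow complements and substitutes together. Johnson and Gilles (2000) introduce spatial costs into the connections model. Ordered networks arise in Sadler and Golub (2021), where agents agree on who is a desirable partner, and in Bolletta and Pin (2024), where links are unilateral. Here links need consent, and the desirability of a partner depends on one's own allies.

A second literature asks when individual behavior produces structural balance (Cartwright and Harary, 1956). Hiller (2017) derives factions from contests. Antal, Krapivsky and Redner (2005), Marvel, Strogatz and Kleinberg (2009), and Cisneros-Velarde and Bullo (2019) show that balance motives also leave unbalanced stable states. Our theorem identifies an amount of ideological friction that removes such multiplicity.

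Two of our arguments have precedents. Letting one agent adopt another's relationships resembles the copying rule of van de Rijt (2011). Restoring equilibrium after each of a sequence of insertions is the method of Milchtaich (1996) for congestion games.

Section 2 sets up the game and Section 3 presents the main result. Section 4 describes the transition to segregation. Section 5 considers alliances between extremists, Section 6 discusses scope, and Section 7 concludes. Proofs are collected in the appendices.

## 2 The model

**Players:** There are $n\ge3$ agents with ideologies $0\le\theta_1<\dots<\theta_n\le1$. Intervals such as $[x,y]$ denote sets of consecutive agents.

**Strategies:** Agent $i$ chooses a tolerance interval $[l_i,r_i]$ containing $i$. She pays $c_i(j)>0$ for each other agent $j$ in it. The leading example is the *quadratic cost*
$$\tau_i\left[(\theta_{r_i}-\theta_i)^2+(\theta_i-\theta_{l_i})^2\right],$$
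for which $c_i(j)$ is the cost of the step that extends the interval to $j$.

**Network formation:** Two agents are *allies* if each tolerates the other, and *opponents* otherwise. A pair $(x,y)$, always written with $x<y$, is accordingly an *alliance* or a *dispute*. Let $A_i$ be the set of allies of $i$, and $k_i=|A_i|$. The resulting graphs are known as max point-tolerance graphs (Catanzaro et al., 2017).

**Network definitions:** The pair $(x,y)$ *contains* $(x',y')$ if $x\le x'<y'\le y$. It is then *wider by* $(x'-x)+(y-y')$.

A strategy profile is *ordered* if $l_i$ and $r_i$ are nondecreasing in $i$. A network is *ordered* if every pair contained in an alliance is an alliance. We identify an ordered network with the ordered profile $[l_i,r_i]=A_i\cup\{i\}$.

A network is *segregated* if its components are cliques, which we call *camps*. Otherwise it is an *overlapping society*.

**Benefits:** Let $e(A_i)$ count the alliances among the allies of $i$. Her utility is
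$$u_i=vk_i-a\binom{k_i}{2}-b\sum_{h\in A_i}(k_h-1)+\gamma\,e(A_i)-\sum_{j\in[l_i,r_i]\setminus\{i\}}c_i(j).$$
Suppose $i$ has $p$ allies other than $j$, agent $j$ has $q$ allies other than $i$, and they have $m$ mutual allies. The marginal benefit of their alliance to $i$ is then
$$v-ap-bq+\gamma m. \tag{1}$$
Any benefit that adds up values for the types of signed triads containing $i$ has marginal benefits of this form. Adding to $u_i$ a term that depends only on other agents' alliances changes nothing below.

Throughout, $v$ is any real number and
$$0\le b\le a\le\gamma .$$
Thus a partner's outside alliances are unwelcome, one's own crowd at least as much, and two allies who are allied with each other do not crowd each other out. The main examples are the following.

| Benefit of agent $i$ | $v$ | $a$ | $b$ | $\gamma$ |
|---|---|---|---|---|
| Linear cohesion | $\beta(n-3)$ | $2\beta$ | $\beta$ | $2\beta$ |
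| Number of her balanced triads (Heider) | $n-2$ | 2 | 2 | 4 |
| $v$ per ally, less one per triad with exactly one dispute (Davis) | $v$ | 1 | 1 | 3 |
| $v$ per ally, plus one per triangle of allies | $v$ | 0 | 0 | 1 |

In the first row, $i$ receives $\beta\lambda_{ij}$ from each opponent $j$, where $\beta>0$ and $\lambda_{ij}$ counts the members of $A_i\cup\{i\}$ who oppose $j$. This is the benefit in Definition 1 of Allmis (2024) with $\alpha=1$ and the strength term switched off ($\phi=0$). Allying with $j$ gains $\beta$ against each of $n-2-p-q+m$ common opponents and ends a dispute worth $\beta(1+p-m)$, which gives the entries in the table. We call this the *cohesion game*.

An *equilibrium* is a pairwise Nash equilibrium (see Bloch and Jackson, 2006), that is, a profile with two properties:

(i) No agent gains by changing her interval.

(ii) If two opponents widen their intervals just enough to tolerate each other and one strictly gains, then the other strictly loses.

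Every bilateral equilibrium in the sense of Goyal and Vega-Redondo (2007), the concept used by Allmis, is an equilibrium.

## 3 Equilibrium characterization

**Definition 1.** *Ideology dominates with margin $\eta>0$* if, whenever $(x,y)$ contains $(x',y')$ and is wider by $\sigma$,
$$c_x(y)-c_{x'}(y')\ge(\gamma+\eta)\sigma\quad\text{and}\quad c_y(x)-c_{y'}(x')\ge(\gamma+\eta)\sigma. \tag{D}$$

The condition does not involve $v$, so it places no limit on the density of the network. We begin with its consequence for the shape of equilibria.

**Lemma 1.** *Under (D), every Nash equilibrium is ordered, and each agent tolerates exactly herself and her allies.*

The natural argument is that an agent can profitably take over any allies whom a more distant agent finds worth reaching. This is not enough, because the two agents have different other allies and may value the same partners very differently. Widening an interval can also bring in unwanted allies. The proof selects two agents for whom both effects are covered by the saving in tolerance costs.

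In an ordered network, incentives can be summarized by one number per pair. Let
$$H(x,y;p,q)=v+\gamma(y-x-1)-\max\{ap+bq+c_x(y),\;bp+aq+c_y(x)\}.$$
The *loads* of $(x,y)$ are $p=y-l_x-1$ and $q=r_y-x-1$. Its *score* $G(x,y)$ is the value of $H$ at these loads. For an alliance contained in no other alliance, or a dispute containing no other dispute, the score is the smaller of the two agents' net gains from being allied.

**Lemma 2.** *Assume (D).*

*(i) In every equilibrium, alliances have $G\ge0$ and disputes have $G\le0$.*

*(ii) An ordered network in which alliances have $G\ge0$ and disputes have $G<0$ is an equilibrium.*

The term $\gamma(y-x-1)$ explains the threshold. Everyone between two marginal partners is their mutual ally, so the value of mutual allies acts as a discount on ideological distance. Condition (D) says that distance remains costly after the discount.

We can now state the main result.

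**Theorem 1.** *Suppose ideology dominates with margin $\eta$.*

*(i) An equilibrium exists and can be found with $O(n^3)$ additions and deletions of alliances.*

*(ii) All equilibria are ordered. Any two, $(l_i,r_i)_i$ and $(\hat l_i,\hat r_i)_i$, satisfy*
$$|l_i-\hat l_i|,\ |r_i-\hat r_i|\le1+\frac{a+b}{\eta}\qquad\text{for every }i.$$

*(iii) Suppose instead that the second equilibrium belongs to a game with the same benefits and with costs $\hat c$ that also satisfy (D) with margin $\eta$. If $|c_i(j)-\hat c_i(j)|\le\xi$ for all $i\ne j$, the bound is $1+(a+b+\xi)/\eta$.*

For existence, we admit the pairs one at a time. A new alliance may lead its right member to lose her rightmost ally. That agent may then gain a new ally farther right, and so on. Condition (D) ensures that the adjustment neither branches nor turns back, so it stops at the latest at the end of the line.

Uniqueness also relies on the ends of the line. If two equilibria disagree substantially about an agent's reach, the disagreement must be supported by a difference in degrees. That difference implies a larger disagreement farther along the line. Repeating the argument gives an infinite sequence in a finite society.

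Exact uniqueness fails because agents are indivisible. With three evenly spaced agents, for example, the middle one may want exactly one ally, and either neighbor will do. Part (iii) rules out tipping points: a subsidy to tolerance that preserves (D) moves each interval at most in proportion to its size, up to the same constant error.

## 4 Cohesion and polarization

In this section society is *evenly spaced*: $\theta_i=(i-1)/(n-1)$, and costs are quadratic with a common $\tau$. Then
$$c_i(j)=\kappa\left(|i-j|-\tfrac12\right),\qquad\kappa=\frac{2\tau}{(n-1)^2}.$$
Ideology dominates exactly when $\gamma<\kappa$, with margin $\eta=\kappa-\gamma$. Write
$$W(p,q)=\max\{ap+bq,\;bp+aq\}.$$

**Proposition 1.** *Let society be evenly spaced and $\gamma<\kappa$.*

*(i) In every equilibrium, $l_{i+1}-l_i$ and $r_{i+1}-r_i$ are at most $J=2+(a+b)/\eta$. The network is connected if $v>\kappa/2+(a+b)J$.*

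*(ii) Suppose $b>0$ and $v=(a+b)n/M+v_0$ for an integer $M\ge2$. There is a constant $C$, depending only on $a,b,\gamma,M,v_0$, with the following property. Every equilibrium has $M$ disjoint intervals, each with at least $n/M-C(\eta n+1)$ agents, such that two agents from these intervals are allies exactly when they belong to the same one.*

Part (ii) describes the approach to the threshold. When $\eta$ is small, distance hardly matters at the margin, and we show that everyone has about $n/M$ allies. The allies of the leftmost agent are all allied with each other, so they have almost no room for anyone else. They form a camp, and the argument repeats at its border. Cohesion gives $M=3$, and Heider's balance gives $M=4$.

Beyond the threshold, the borders of camps are no longer pinned down.

**Proposition 2.** *Let society be evenly spaced. Fix $a>0$, $b$ and $\gamma>\kappa$, and let $v/n\to\nu>0$. Put $a'=\max\{a+\kappa-\gamma,0\}$. Suppose positive shares $\pi_1,\dots,\pi_M$ sum to one and satisfy*
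$$(a'+b)\pi_j<\nu\quad(j\le M),\qquad \nu<W(\pi_j,\pi_{j+1})\quad(j<M).$$
*Then, for large $n$, consecutive camps of sizes $\pi_jn+O(1)$ form an equilibrium.*

Since $a'<a$, every sufficiently small $\nu$ admits an integer $M\ge2$ with $(a'+b)/M<\nu<(a+b)/M$. All shares close to $1/M$ then qualify. So for every $(a,b,\gamma)$ in our class with $a>0$, the uniqueness in Theorem 1 fails for some $v$ if $\gamma$ is replaced in (D) by a smaller number.

In the cohesion game there is no freedom to choose $v$, and the two propositions nevertheless meet at a single point.

**Theorem 2.** *Consider the evenly spaced cohesion game, and fix $\rho=\beta(n-1)^2/\tau$.*

*(i) If $\rho<1$, an equilibrium exists, and any two differ by at most $1+\frac{3\rho}{2(1-\rho)}$ at each endpoint. For large $n$, every equilibrium is a connected overlapping society.*

*(ii) There is an absolute constant $C$ such that, for $\rho<1$, every equilibrium has three disjoint intervals of at least $n/3-C[(1/\rho-1)n+1]$ agents each, with only alliances within them and only disputes between them.*

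*(iii) If $\rho>1$, there is $\bar\varepsilon>0$ such that, for each $\varepsilon\in(0,\bar\varepsilon)$ and large $n$, three consecutive camps with shares $\frac13-\varepsilon,\ \frac13+2\varepsilon,\ \frac13-\varepsilon$ (up to rounding) form an equilibrium.*

The first segregated societies to appear thus have three camps, although ideologies show no clustering at all.

The theorem also bears on polarization. With equal strengths, Allmis's dispute intensity is proportional to the number of disputes. By Lemma 2, every alliance satisfies $\eta(y-x-1)\le v$. In a large society, the share of pairs in dispute is therefore close to one when $\rho$ is small. By part (ii), it tends to $2/3$ as $\rho$ rises to one. Across the overlapping phase as a whole, cohesion sharpens the borders between groups while lowering the number of disputes.

## 5 Alliances between extremists

We next ask how orderedness can fail without (D). Call an agent $z$ *outflanked* if there is an alliance $(x,y)$ with $x<z<y$ and both members oppose $z$.

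**Proposition 3.** *Suppose $c_i(j)>c_h(j)$ whenever $h$ lies strictly between $i$ and $j$. Then every Nash equilibrium is either ordered or has an outflanked agent.*

The assumption holds for quadratic costs with a common $\tau$, whatever the ideologies and however strong cohesion is. In that setting, any departure from ideological order involves a left and a right uniting against someone between them.

This does occur. Take the cohesion game with $n=4m$, a common $\tau$, and $\beta>\tau$. Let the middle $2m$ agents tolerate exactly each other, and let the two wings tolerate everyone. The wings form one camp and the center another.

Every agent then receives $\beta n^2/4$. This is the largest possible benefit, and it requires $n/2-1$ allies, none of whom is allied with an opponent. An agent who changes her allies therefore loses at least $\beta$, while saving at most $\tau$. No cheaper interval keeps her present allies. The wings already tolerate the center, so any deviation in condition (ii) is a unilateral one by a centrist, who strictly loses. Hence this is an equilibrium, although extremists are no more flexible than moderates.

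## 6 Discussion

**Other distributions and heterogeneous flexibility:** Condition (D) matters only at distances that agents might want to reach. This extends the main result to every smooth positive density when cohesion is weak enough. It covers both stubborn and flexible extremists.

**Proposition 4.** *Let $\Theta$ be the quantile function of a positive, continuously differentiable density on $[0,1]$, and let $\bar\tau$ be positive and Lipschitz on $[0,1]$. Put $t_i=(i-1)/(n-1)$. Consider the cohesion game with quadratic costs, $\theta_i=\Theta(t_i)$ and $\tau_i=(n-1)^2\bar\tau(t_i)$. There is $\beta_0>0$, independent of $n$, such that for $\beta<\beta_0$ an equilibrium exists, every Nash equilibrium is ordered, and the endpoints of any two equilibria differ by at most a constant independent of $n$.*

**What is not covered:** Independently drawn ideologies have irregular gaps and generally violate (D). We do not treat efforts or nonlinear cohesion, and we do not classify all equilibria above the threshold. Our orderedness and uniqueness results apply to bilateral equilibria, but we prove existence only for pairwise Nash equilibrium.

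## 7 Conclusion

For the preferences studied here, the value of a mutual ally offsets the cost of ideological distance. While distance remains costly on net, a pairwise equilibrium exists, and ideologies determine it up to a bounded number of allies per agent. In the evenly spaced cohesion game, the point where the two forces cancel is also the point where society separates into three camps. Beyond it, the same ideologies and preferences support substantially different borders, so explaining a particular division requires an account of how it was selected.

## Appendix A: Proofs

All assumptions are preserved by reversing the line, so each argument has a mirror image. We first record two facts.

*Tightness.* In a Nash equilibrium, an endpoint of $[l_i,r_i]$ other than $i$ is an ally of $i$, since tolerance is costly. If the profile is also ordered, tolerance is mutual: $x<y\le r_x$ implies $l_y\le l_{r_x}\le x$, and symmetrically.

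*Adding several allies.* Given a network, put $\omega_{hw}=\gamma-a\ge0$ if $h,w$ are allies and $\omega_{hw}=-a\le0$ otherwise. Note that $|\omega_{hw}|\le\gamma$. Let $k_h^{-i}$ count the allies of $h$ other than $i$. By (1), the benefit to $i$ of adding a set $S$ to a disjoint set $P$ of allies is
$$\Delta_i(S\mid P)=\sum_{h\in S}\Big(v-bk_h^{-i}+\sum_{w\in P}\omega_{hw}\Big)+\sum_{\{h,h'\}\subseteq S}\omega_{hh'}. \tag{A-1}$$
If the members of $S$ are currently allies of $x$ and opponents of $z$, then
$$\Delta_z(S\mid Q)-\Delta_x(S\mid P)=\sum_{h\in S}D_h,\qquad D_h=-b+\sum_{w\in Q\setminus P}\omega_{hw}-\sum_{w\in P\setminus Q}\omega_{hw}. \tag{A-2}$$

We start with Proposition 3, which is needed for Lemma 1. An alliance $(x,y)$ outflanks $z$ exactly when $x<l_z$ and $r_z<y$, because both members tolerate everyone between them.

**Proof of Proposition 3.** Suppose a Nash equilibrium is not ordered and nobody is outflanked. By symmetry, we may take $x$ and $z=x+1$ with $r_x>r_z$. The alliance $(x,r_x)$ does not outflank $z$, so $l_z\le x$ and $x,z$ are allies. Put
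$$S=A_x\cap(r_z,r_x],\quad T=A_z\cap[l_z,l_x),\quad P=A_x\setminus S,\quad Q=A_z\setminus T,$$
where $T$ is empty if $l_z\ge l_x$.

Consider two separate deviations: $x$ chooses $[\min\{l_x,l_z\},r_z]$, and $z$ chooses $[\max\{l_x,l_z\},r_x]$. An agent $h\in(r_z,r_x]$ has $l_h\ne z$ by tightness. She therefore tolerates $z$ exactly when she tolerates $x$. So $z$ obtains the allies $Q\cup S$, and likewise $x$ obtains $P\cup T$. The two changes in benefits sum to
$$\big[\Delta_z(S\mid Q)-\Delta_x(S\mid P)\big]+\big[\Delta_x(T\mid P)-\Delta_z(T\mid Q)\big].$$

Fix $h\in S$ and consider the terms of $D_h$.

- The agents $x\in Q\setminus P$ and $z\in P\setminus Q$ contribute $(\gamma-a)+a\ge b$.
- Any other $w\in Q\setminus P$ is tolerated by $x$, and tolerates $z$ but not $x$. So $l_w=z$. Since $(x,r_x)$ does not outflank $w$, we have $r_w\ge r_x$. Thus $w,h$ are allies, and the contribution is nonnegative.
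- Any other $w\in P\setminus Q$ is an ally of $x$ and an opponent of $z$, with $w\le r_z$. If $w$ were allied with $h$, she would tolerate $z$. Then $w<l_z$, and $(w,h)$ would outflank $z$. Thus $w,h$ are opponents, and the contribution is nonnegative.

Hence the first bracket is nonnegative. The second is zero if $T$ is empty, and nonnegative by the mirror argument otherwise. The two deviations reduce costs by a total of
$$\sum_{j\in(r_z,r_x]}\big(c_x(j)-c_z(j)\big)+\sum_{j\in[l_z,l_x)}\big(c_z(j)-c_x(j)\big)>0.$$
So one of them is profitable, a contradiction. ∎

The next lemma limits the harm done by an unwanted ally.

**Lemma A-1.** *Assume (D). In a Nash equilibrium, suppose $l_h<h$, and let $o_h$ count the opponents of $h$ between $l_h$ and $h$. Then $v-bk_h-ao_h\ge-2\gamma$.*

**Proof.** Put $d_-=h-l_h$, $d_+=r_h-h$ and $d=\max\{d_-,d_+\}$. Let $k_-\le d_-$ and $k_+\le d_+$ count the allies of $h$ on each side, so that $o_h=d_--k_-$.

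Condition (D) gives $c_i(j)\ge\gamma(|i-j|-1)$. Suppose $j\ne i$ is an endpoint of $i$'s interval, and the two have $m$ mutual allies. Since $i$ does not drop $j$,
$$v-a(k_i-1)-b(k_j-1)+\gamma m\ge\gamma(|i-j|-1). \tag{A-3}$$
Also $m\le k_i-1$ and $m\le k_j-1$.

**Case 1:** $a+b\le\gamma$. Apply (A-3) to a longest alliance $(i,j)$. Then $j-i\ge d$, and all mutual allies lie between $i$ and $j$. Therefore
$$v\ge(a+b)m+\gamma(j-i-1-m)\ge(a+b)(d-1).$$
Since $b\le a$, we have $bk_h+ao_h\le bd_++ad_-\le(a+b)d\le v+\gamma$.

**Case 2:** $a+b>\gamma$. Apply (A-3) to $h$ and her farthest ally. Using $b\le\gamma$ and the two bounds on $m$, we obtain
$$v\ge(a+b-\gamma)(k_h-1)+\gamma(d-1).$$
Since $a+b\le2\gamma$, it follows that
$$v+2\gamma-bk_h-ao_h\ge(2a-\gamma)k_-+\big[\gamma d-(\gamma-a)k_+-ad_-\big].$$
The first term is nonnegative because $2a\ge a+b>\gamma$. The bracket is nonnegative because $k_+,d_-\le d$. ∎

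**Proof of Lemma 1.** Condition (D) implies the assumption of Proposition 3. By that proposition and tightness, it suffices to show that nobody is outflanked.

Suppose otherwise. Let $z$ be the rightmost outflanked agent, let $x$ be the leftmost agent with $r_x>r_z$, and put $y=r_x$. Then $x<l_z$, and $(x,y)$ is an alliance. By the choice of $z$,
$$z<w\le y\ \text{ and }\ l_w>x\quad\Longrightarrow\quad r_w\ge y. \tag{A-4}$$

Put $S=A_x\cap(r_z,y]$, $P=A_x\setminus S$ and $Q=A_z$. Let $S'$ be the set of agents in $(r_z,y]$ who tolerate $z$ but not $x$. Consider the separate deviations of $x$ to $[l_x,r_z]$ and of $z$ to $[l_z,y]$. Agent $x$ loses $S$, and $z$ gains $S\cup S'$. By (A-2), the changes in benefits sum to
$$\sum_{h\in S}D_h+\Delta_z(S'\mid Q\cup S).$$

*Members of $S$.* Fix $h\in S$. Neither $x$ nor $z$ belongs to $P\cup Q$. The terms of $D_h$ fall into three groups.

- An agent $w<x$ is not in $Q$. She has $r_w\le r_z$ by the choice of $x$, so she opposes $h$. Her contribution is nonnegative.
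- An agent $w>z$ in $P$ tolerates $z$ and satisfies $w\le r_z$, so she is also in $Q$. An agent $w>z$ in $Q\setminus P$ has $l_w>x$, so she is allied with $h$ by (A-4). Her contribution is nonnegative.
- Each of the $z-x-1$ agents between $x$ and $z$ contributes at least $-\gamma$.

Since $b\le\gamma$, we get $D_h\ge-\gamma(z-x)$.

*Members of $S'$.* Fix $h\in S'$. Tightness gives $x<l_h<z$, so $z-x\ge2$. By (A-4), $h$ is allied with all other members of $S'$ and with all members of $S$ to her right. Her opponents in $Q\cup S$ therefore lie between $x$ and $z$ or between $z$ and $h$. There are at most $z-x-1$ of the first kind. There are at most $o_h-1$ of the second kind, because $o_h$ also counts $z$. By Lemma A-1, her term in (A-1) is at least
$$v-bk_h-ao_h-a(z-x-2)\ge-\gamma(z-x).$$
The terms for pairs within $S'$ are nonnegative.

Since $|S|+|S'|\le y-r_z$, benefits fall by at most $\gamma(z-x)(y-r_z)$ in total. By (D), costs fall by at least $(\gamma+\eta)(z-x)(y-r_z)$ in total. So one of the deviations is profitable, a contradiction. ∎

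The remaining proofs concern ordered networks. Under (D), the definition of $H$ gives the following comparison. If $(x,y)$ contains $(x',y')$ and is wider by $\sigma$, then
$$H(x',y';p',q')\ge H(x,y;p,q)+\eta\sigma-W(p'-p,\,q'-q). \tag{A-5}$$
In particular, a weakly narrower pair with weakly smaller loads has a weakly higher score. Within one ordered network, narrowing a pair lowers its loads and so raises its score.

An alliance $(x,y)$ is *maximal* if $r_x=y$ and $l_y=x$. Its loads are $(k_x-1,k_y-1)$. A dispute $(x,y)$ is *minimal* if $r_x=y-1$ and $l_y=x+1$. Its loads are $(k_x,k_y)$. In both cases there are $y-x-1$ mutual allies. Monotonicity of the endpoints gives two further facts.

**(C1)** If $r_i>i$, put $y=r_i$ and $x=l_y$. Then $(x,y)$ is a maximal alliance, $x\le i$, and $k_x\ge k_i$.

**(C2)** If $r_i<n$, put $y=r_i+1$ and $x=l_y-1$. Then $(x,y)$ is a minimal dispute, $x\ge i$, and $k_x\le k_i$.

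**Proof of Lemma 2.** (i) The equilibrium is ordered by Lemma 1. Either member of a maximal alliance can end just that alliance, so its score is nonnegative. The members of a minimal dispute can form just that alliance, so its score is nonpositive. Every alliance is contained in a maximal one, and every dispute contains a minimal one. The claim follows from (A-5).

(ii) Tolerance is mutual, so widening an interval unilaterally brings no allies. Consider an agent $x$ who narrows her interval one step at a time. Suppose a step removes $y>x$. At that moment $x$ has at most $y-l_x-1$ other allies, and the two have at least $y-x-1$ mutual allies. The step lowers her utility by at least
$$v-a(y-l_x-1)-b(r_y-l_y-1)+\gamma(y-x-1)-c_x(y)\ \ge\ G(l_y,y)\ \ge\ 0.$$
The first inequality uses $l_y\le x$, $l_{l_y}\le l_x$ and (D). Steps on the left are symmetric, so the profile is a Nash equilibrium.

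Now let the members of a dispute $(x,y)$ widen their intervals. Only their own alliance is created. By (C2), the pair with $y'=r_x+1$ and $x'=l_{y'}-1$ is a minimal dispute contained in $(x,y)$, and $k_x\ge k_{x'}$. Put
$$t=l_y-l_{y'}\ge0,\qquad d=\max\{l_y-y',0\}\le y-y'.$$
Then $k_y\ge k_{y'}-t$. The number of mutual allies of $x$ and $y$ is
$$\max\{y'-l_y,0\}=(y'-x'-1)-t+d.$$
Since $a,b\le\gamma$, the marginal benefits of $(x,y)$ to $x$ and $y$ exceed those of $(x',y')$ to $x'$ and $y'$, respectively, by at most $\gamma d$. By (D), agent $x$ pays at least $c_x(y)\ge c_{x'}(y')+\gamma d$, and $y$ pays at least $c_y(x)\ge c_{y'}(x')+\gamma d$. Hence the smaller net gain is at most $G(x',y')<0$. ∎

**Proof of Theorem 1.** *Existence.* Admit the pairs $(x,y)$ one at a time, in decreasing order of $x$ and, for each $x$, in increasing order of $y$. A pair contained in an admitted pair is then admitted. Call an admitted pair *correct* if it is an alliance with $G\ge0$ or a dispute with $G<0$. Starting from the empty network, we maintain an ordered network in which all alliances are admitted and all admitted pairs are correct. At the end, Lemma 2(ii) applies.

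Suppose the newly admitted pair $f_0=(x_0,x_1)$ is incorrect. We repeatedly reverse the status of the incorrect pair. We claim that each step leaves an ordered network with at most one incorrect pair. We also claim that the reversed pairs have the form $f_j=(x_j,x_{j+1})$ and are alternately added and deleted. Since $x_0<x_1<\cdots$, there are then fewer than $n$ steps per admitted pair.

Let $g^j$ be the network just before $f_j$ is reversed, and assume the claim up to that point. If $f_j$ is an alliance, it is maximal, because a wider alliance would also be incorrect. If it is a dispute, it is minimal for the same reason. So $g^{j+1}$ is ordered. The reversal changes only $r_{x_j}$ and $l_{x_{j+1}}$, each by one. It therefore changes only the scores of pairs starting at $x_{j+1}$ or ending at $x_j$. In particular, $f_j$ is now correct.

**Pairs starting at $u=x_{j+1}$.** If $f_j$ was added, their first loads rise by one, so disputes stay correct. For an alliance $(u,y)$ with $y<r_u$, the new loads are at most the old loads of the wider alliance $(u,y+1)$. It stays correct by (A-5). Only the alliance $(u,r_u)$ can become incorrect.

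If $f_j$ was deleted, their first loads fall by one, so alliances stay correct. For an admitted dispute $(u,y)$ with $y>r_u+1$, the new loads are at least the old loads of the narrower dispute $(u,y-1)$. It stays correct. Only the dispute $(u,r_u+1)$ can become incorrect.

**Pairs ending at $u=x_j$.** We show that all of these stay correct. For $j=0$, none is admitted. For $j=1$, all admitted ones are alliances, and deleting $f_1$ weakly raises their scores.

For $j\ge2$, put $s=x_{j-1}$, and let $l,r$ denote endpoints in $g^{j-2}$. In that network, $f_{j-1}=(s,u)$ was correct and had loads
$$(u-l_s-1,\ r_u-s-1). \tag{A-6}$$
The three reversals since then changed left endpoints only at $s$, $u$ and $x_{j+1}$. Only the last of them changed the right endpoint of $u$.

If $f_j$ was deleted, alliances ending at $u$ stay correct. The disputes are the pairs $(w,u)$ with $w<s$. Their new loads are $(u-l_w-1,\ r_u-w-2)$, which are at least (A-6). Since $(s,u)$ was a correct dispute in $g^{j-2}$, their scores are negative.

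If $f_j$ was added, disputes ending at $u$ stay correct. The alliances are the pairs $(w,u)$ with $s<w<u$. Their new loads are $(u-l_w-1,\ r_u-w)$, which are at most (A-6). Since $(s,u)$ was a correct alliance in $g^{j-2}$, their scores are nonnegative. This proves the claim and part (i).

*Uniqueness.* Orderedness is Lemma 1. We prove the bound in (iii), of which (ii) is the case $\xi=0$.

A *mismatch* is a maximal alliance $(x,y)$ of either equilibrium together with a minimal dispute $(x',y')$ of the other that it contains. Its size is $\sigma=(x'-x)+(y-y')$. Let hats mark the equilibrium with the dispute, and let
$$L=\hat k_{x'}-k_x+1,\qquad R=\hat k_{y'}-k_y+1$$
be the differences in loads. Lemma 2(i) and (A-5) give
$$W(L,R)\ge\eta\sigma-\xi. \tag{A-7}$$

Suppose some mismatch has $\eta\sigma>a+b+\xi$. Since $W(1,1)=a+b$, either $L\ge2$ or $R\ge2$. Reversing the line if necessary, assume $R\ge2$. Substituting $k_y=r_y-x$ and $\hat k_{y'}=\hat r_{y'}-x'-1$ gives
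$$\hat r_{y'}-(r_y+1)\ge x'-x+1.$$
So the alliance $(y',\hat r_{y'})$ of the hatted equilibrium contains the dispute $(y,r_y+1)$ of the other, and is wider by at least $\sigma+1$.

Enlarge this alliance by (C1) and shrink this dispute by (C2). The result is a mismatch of size greater than $\sigma$, with the roles of the equilibria exchanged. Its difference in first loads is at most
$$k_y-\hat k_{y'}+1=2-R\le0.$$
By (A-7), its difference in second loads is again at least 2. The step can thus be repeated forever with strictly increasing sizes, which is impossible. Hence every mismatch has size at most $(a+b+\xi)/\eta$.

Finally, if $r_i>\hat r_i$, applying (C1) and (C2) at $i$ gives a mismatch of size at least $r_i-\hat r_i-1$. The other bounds follow by symmetry. ∎

**Proof of Proposition 1.** In an evenly spaced society,
$$H(x,y;p,q)=v-\kappa/2-\eta(y-x-1)-W(p,q). \tag{A-8}$$

(i) By symmetry, assume $d=r_{i+1}-r_i\ge l_{i+1}-l_i$. We may also assume $d\ge3$. Compare the dispute $(i,r_i+1)$ with the alliance $(i+1,r_{i+1})$. The dispute is shorter by $d-2$, and each of its loads exceeds that of the alliance by at most one. Lemma 2(i) and (A-8) give $\eta(d-2)\le a+b$.

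If $(i,i+1)$ is a dispute, this bound gives $k_i,k_{i+1}\le J$. Then $0\ge G(i,i+1)\ge v-\kappa/2-(a+b)J$, which proves the claim on connectedness.

(ii) Put $s=n/M$, $F_i=[l_i,r_i]$ and $e_i=|F_i|-s$. We first bound $|e_i|$.

Note that $W(p+t,q+t)=W(p,q)+(a+b)t$. By (A-8) and Lemma 2(i), there is $E_0=C_0(\eta n+1)$ such that
$$W(e_x,e_y)\le bE_0/2\ \text{ at maximal alliances},\qquad W(e_x,e_y)\ge-bE_0/2\ \text{ at minimal disputes}.$$
Here $C_0\ge1$ depends only on $a,b,\gamma,v_0$. Put $\mu=b/(2a)$. For $E\ge E_0$ we have two implications.

**(a)** *If $e_i\ge E$, then $l_i<i<r_i$ and $e_{l_i},e_{r_i}\le-\mu E$.* Agent $i$ has an ally, say on her right. By (C1), $bE+ae_{r_i}\le bE/2$, so $e_{r_i}\le-\mu E$. If $l_i=i$, then $F_i\subseteq F_{r_i}$, which contradicts $e_{r_i}<0<e_i$. So $l_i<i$, and the mirror argument applies.

**(b)** *If $e_i\le-E$ and $r_i<n$, then $e_{r_i+1}\ge\mu E$, and likewise on the left.* Otherwise, the minimal dispute from (C2) would have $W(e_x,e_y)<W(-E,\mu E)=-bE/2$.

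Suppose $e_{i_0}\ge\mu^{-2M}E_0$. Define $j_t=r_{i_t}$ and, as long as $r_{j_t}<n$, define $i_{t+1}=r_{j_t}+1$. Construct the mirror sequence to the left of $i_0$. By (a) and (b), the sets $F_{i_t}$ have more than $s$ members and the sets $F_{j_t}$ have fewer than $s$, for at least the first $M$ rounds in each direction.

The large sets are disjoint, because $l_{i_{t+1}}>j_t=r_{i_t}$. So there are at most $M-1$ of them in total, and both sequences stop within these rounds. There is one more small set than there are large sets. The small sets cover society, because $F_{j_t}$ contains $[i_t,i_{t+1}-1]$ and the last set in each direction reaches the end of the line. Thus at most $M$ sets, each with fewer than $n/M$ members, cover all $n$ agents. This is a contradiction.

Hence $e_i<\mu^{-2M}E_0$ for all $i$. An agent with $e_i<0$ has $l_i>1$ or $r_i<n$, so (b) now gives
$$|e_i|\le K:=\mu^{-2M-1}E_0\qquad\text{for all }i.$$

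It remains to construct intervals of size at least $s-2MK$. If $MK>s$, empty intervals suffice. Otherwise put $u_1=1$, $w_t=r_{u_t}$ and $u_{t+1}=r_{w_t}+1$. Since $[u_t,u_{t+1}-1]\subseteq F_{w_t}$, we have $u_{t+1}-u_t\le s+K$, and hence $u_M\le n$. Each block $[u_t,w_t]$, $t\le M$, consists of mutual allies, and no alliance joins two blocks.

Let $\delta_t=u_t-l_{u_t}$, so that $\delta_1=0$. Block $t$ has at least $s-K-\delta_t$ members. At most $2K+\delta_t$ agents therefore lie between it and the next block. Since $l_{u_{t+1}}>w_t$, we get $\delta_{t+1}\le2K+\delta_t$. So $\delta_t\le2(t-1)K$, and every block has at least $s-2MK$ members. ∎

**Proof of Proposition 2.** Let each agent tolerate exactly her camp. Unilateral widening brings no allies.

Suppose an agent in a camp of size $s$ narrows her interval step by step. When she removes an ally at distance $d<s$, she has $p\ge d-1$ other allies, all of them mutual. The step lowers her utility by
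$$v-b(s-2)+(\gamma-a)p-\kappa(d-\tfrac12)\ \ge\ v-\kappa/2-(a'+b)s,$$
which is positive for large $n$.

Two agents from adjacent camps of sizes $s,s'$ have no mutual allies. The smaller of their marginal benefits is $v-W(s-1,s'-1)$, which is negative for large $n$. Two agents from nonadjacent camps would each gain at most $v=O(n)$ and pay a cost of order $n^2$. ∎

**Proof of Theorem 2.** Divide utilities by $\beta$. Then $(v,a,b,\gamma)=(n-3,2,1,2)$, $\kappa=2/\rho$ and $\eta=2(1/\rho-1)$.

For (i), apply Theorem 1 and Proposition 1(i). The only connected segregated network is the complete one. It is not an equilibrium, because there $G(1,n)\le n-3-3(n-2)<0$.

Part (ii) is Proposition 1(ii) with $M=3$ and $v_0=-3$.

For (iii), apply Proposition 2 with $\nu=1$. We have $W(\frac13-\varepsilon,\frac13+2\varepsilon)=1+3\varepsilon>1$. Since $a'+b<3$, we also have $(a'+b)(\frac13+2\varepsilon)<1$ for small $\varepsilon$. ∎

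## Appendix B: Extensions

**Proof of Proposition 4.** The function $\Theta$ is twice continuously differentiable, with $\Theta'>0$. Put
$$\psi(s,t)=2\bar\tau(s)\,|\Theta(t)-\Theta(s)|\,\Theta'(t).$$
For $j>i$ we have $c_i(j)=(n-1)^2\int_{t_{j-1}}^{t_j}\psi(t_i,t)\,dt$, and symmetrically for $j<i$.

When either argument moves away from the other, $\psi$ increases at rate $2\bar\tau(s)\Theta'(s)^2+O(|t-s|)$, uniformly almost everywhere. Choose $d_0,\kappa_0>0$ such that this rate is at least $\kappa_0$ for $|t-s|\le d_0$. Call a pair *near* if $|t_i-t_j|\le d_0$, and *far* otherwise. Among near pairs, widening by one position raises each marginal cost by at least $\kappa_0$. Far pairs satisfy
$$c_i(j)\ge(n-1)\kappa_1,\qquad\kappa_1=d_0(\min\bar\tau)(\min\Theta')^2.$$

Let $\beta<\beta_0:=\min\{\kappa_0/2,\kappa_1\}$. Replace the costs of far pairs by $B+\kappa_0|i-j|$, where $B$ exceeds $\beta n$ and all original marginal costs. The modified game satisfies (D) with margin $\kappa_0-2\beta$.

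By (1), a marginal benefit in the cohesion game never exceeds $\beta(n-3)$. In both games, an interval that includes a far agent is therefore strictly dominated by its truncation to near agents. So the two games have the same Nash equilibria, and these are ordered by Lemma 1.

At such a profile, a joint widening creates one alliance. For a near pair, its payoffs are the same in both games. For a far pair, it strictly harms both agents in both games. The two games thus have the same equilibria, and Theorem 1 applies with the bound $1+3\beta/(\kappa_0-2\beta)$. ∎
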